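# Superharmonic Priors and Uniformly Valid Confidence Regions from Doubtful Moment Conditions

Claude

*Autonomous unpublished manuscript*

Penalized empirical likelihood can select among doubtful moment conditions, but the resulting confidence region is valid only pointwise. This paper constructs a region that uses doubtful moments at no asymptotic cost in coverage or volume. We assume that the parameter has dimension at least three, that the confidence level is at least 95%, and that unpenalized empirical likelihood has its usual first-order behavior. The coverage then tends to the nominal level whatever the sizes of the violations. The volume is asymptotically never larger than that of the region based on the trusted moments. It is strictly smaller when some candidate set of valid moments is informative in three directions. These results rest on an exact theorem for a normal mean, a confidence-set counterpart of Stein's superharmonicity theorem. At the same dimensions and levels, every prior with a nonconstant superharmonic marginal yields a Pratt region with exact coverage and, at every data point, smaller volume than the usual ball. No symmetry of the prior is required, so any finite number of candidate sets can be combined.

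## 1. Introduction

Let $Z_1,\dots,Z_n$ be independent copies of $Z$. Suppose that $\theta_0\in\mathbb R^p$ is identified by $q$ trusted moment conditions, called set-1, and that $k$ further conditions, called set-2, may be false:

$$E[g_q(Z,\theta_0)]=0,\qquad E[g_k(Z,\theta_0)]=\beta_0 .\tag{1}$$

The valid conditions in set-2 correspond to the zero coordinates of the unknown vector $\beta_0$. Following the GMM shrinkage method of Liao [1], Song [2] proposed penalizing $\beta$ in the empirical likelihood (EL) and calibrating the resulting likelihood ratio by a chi-square law. Chang et al. [3] developed penalized EL for many moments.

Such regions are not uniformly valid, for the reason explained by Leeb and Pötscher [4]. A violation $b/\sqrt n$ is contiguous to no violation. A consistent selector therefore retains the offending moment, and the estimator acquires a bias proportional to $b$. The set-1 region has no such defect, but it ignores set-2. We ask whether a region can profit from an unknown valid subset of set-2 while remaining as good as the set-1 region, in coverage and volume, for every $\beta_0$.

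For a scalar parameter the prospects are poor. DiTraglia [5] gives conservative intervals after moment selection, and Armstrong and Kolesár [6] show that, with unrestricted violations, any gain is paid for elsewhere in the parameter space. For vector parameters, Cheng et al. [7] obtain uniform risk dominance by averaging two GMM estimators; see also Green and Strawderman [8]. These are results on point estimation, where a general tool is available. Stein [9] proved that the Bayes estimator of a normal mean is minimax whenever the marginal density is superharmonic. Since this property is preserved by sums, George [10] could shrink toward many subspaces at once without loss.

As far as we know, confidence regions have had no such tool. After Stein [11] raised the problem, Brown [12] and Joshi [13] showed that the usual ball is inadmissible for $p\ge3$. Hwang and Casella [14] increased its coverage by recentering. Shinozaki [15] and Tseng and Brown [16] reduced its volume while preserving coverage. Samworth [17] and Efron [18] developed approximate constructions, and Casella and Hwang [19] survey the subject. The dominance proofs in this literature treat particular procedures with a single shrinkage target. Moment selection has up to $2^k$ targets and no rotational symmetry.

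Our main result, Theorem 3, supplies the general tool for $p\ge3$ and confidence levels of at least 95%. It concerns the region of Pratt [20], which inverts the most powerful tests against the marginal of a prior; see also [21–23]. We prove that this region is never larger in volume than the usual ball whenever the marginal is superharmonic. The closest earlier result is [16], which also inverts exact tests, for a special family with one target. The construction is Pratt's and the mixing of superharmonic marginals is George's. The new part is the volume inequality, which we derive from a Harnack-type bound proved with Brownian motion.

Section 2 defines the EL region. Section 3 states the exact and asymptotic results. Section 4 discusses the weights, and Section 5 quantifies the gain in an example. All proofs are in the appendix.

## 2. Methodology

Throughout, $p\ge3$, the confidence level is $1-\delta$, and $c^2$ is the $(1-\delta)$ quantile of $\chi^2_p$. We write $\varphi_s$ for the $N(0,sI_p)$ density, $\varphi=\varphi_1$, and $\xi$ for an $N(0,I_p)$ vector independent of everything else.

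Stack the moment functions as $\rho(Z,\theta,\beta)=(g_q(Z,\theta)^T,(g_k(Z,\theta)-\beta)^T)^T$, and let $(\hat\theta,\hat\beta)$ minimize the unpenalized criterion

$$\ell(\theta,\beta)=\sup_t\sum_{i=1}^n\log\{1+t^T\rho(Z_i,\theta,\beta)\}.$$

The profile $\ell(\theta)=\inf_{\beta\in\mathbb R^k}\ell(\theta,\beta)$ is the EL criterion of set-1. Our benchmark is

$$C_n^0=\{\theta:W_n(\theta)\le c^2\},\qquad W_n(\theta)=2\ell(\theta)-2\ell(\hat\theta).\tag{2}$$

Let $\Sigma$ be the asymptotic covariance matrix of $(\hat\theta,\hat\beta)$, and put

$$V=\Sigma_{\theta\theta},\qquad \Gamma=\Sigma_{\beta\theta}V^{-1/2},\qquad \Xi=\Sigma_{\beta\beta}-\Gamma\Gamma^T .$$

For a nonempty $S\subset\{1,\dots,k\}$, let $\Gamma_S$ consist of the corresponding rows of $\Gamma$, and let $\Xi_S$ be the corresponding principal submatrix of $\Xi$. Put $M_S=\Gamma_S^T\Xi_S^{-1}\Gamma_S$. If the moments in $S$ are valid, imposing them reduces $V$ to $V^{1/2}(I+M_S)^{-1}V^{1/2}$. Let $\mu_S$ be the third largest eigenvalue of $M_S$, so that $\mu_S>0$ means that $S$ is informative in three directions.

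For $u\in\mathbb R^p$, $b\in\mathbb R^k$, and $s\ge0$, define

$$e_S(u,s)=\det(I+sM_S)^{-1/2}\exp\Big\{-\tfrac12(b_S+\Gamma_Su)^T(\Xi_S+s\Gamma_S\Gamma_S^T)^{-1}(b_S+\Gamma_Su)\Big\}.$$

When $b=\sqrt n\hat\beta$, the function $e_S(\cdot,0)$ is the local Gaussian approximation to the factor that $S$ contributes to the empirical likelihood. The function $e_S(\cdot,s)$ is its convolution with $\varphi_s$. Given fixed weights $w_S\ge0$, set

$$m(u;b,\Sigma)=1+\sum_S w_S\,\mu_S^2\int_1^\infty e_S(u,s)\,ds .\tag{3}$$

A term is defined to be zero if $\mu_S=0$. We also allow $b\in[-\infty,\infty]^k$, a term being zero if $b_S$ has an infinite coordinate.

Let $K(u;b,\Sigma)$ be the $(1-\delta)$ quantile of $\|\xi\|^2+2\log m(u+\xi;b,\Sigma)$. Given an estimator $\hat\Sigma$, put $\hat b=\sqrt n\hat\beta$ and $u_n(\theta)=\sqrt n\,\hat V^{-1/2}(\theta-\hat\theta)$. The proposed region is

$$C_n=\Big\{\theta:\ \|u_n(\theta)\|\le3c,\ \ W_n(\theta)\le K(u_n(\theta);\hat b,\hat\Sigma)-2\log m(0;\hat b,\hat\Sigma)\Big\}.\tag{4}$$

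Thus the set-1 statistic is retained, and set-2 determines a critical value that varies with $\theta$. The calibration amounts to conditioning on a statistic that is sufficient for the nuisance parameter under the null, as in Moreira [24]. Unlike the region in [2], it requires an estimate of $\Sigma$.

## 3. Exact and Asymptotic Theory

We begin with a single observation $X\sim N(\theta,I_p)$.

**Assumption 1.** The function $m=\pi*\varphi$ is finite everywhere, where $\pi$ is a nonzero positive measure on $\mathbb R^p$ and $p\ge3$. Moreover, $\Delta m\le0$.

This is Stein's condition. It holds, for example, for the harmonic prior $\|\theta\|^{2-p}$, for sums of its translates, and for every function (3). Little is lost by requiring $p\ge3$, because the usual ball is admissible for $p\le2$ [25].

Let $K(\theta)$ be the $(1-\delta)$ quantile of $\|\xi\|^2+2\log m(\theta+\xi)$. Pratt's region is

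$$C(x)=\{\theta:\|x-\theta\|^2+2\log m(x)\le K(\theta)\}.\tag{5}$$

For constant $m$, this is the usual ball of radius $c$, whose volume we denote by $\mathcal V$. The first result is a Wilks inequality for the likelihood ratio penalized by $-\log m$.

**Theorem 2.** *Under Assumption 1, for every $\theta\in\mathbb R^p$ and $t>0$,*

$$\Pr\nolimits_\theta\big\{\|X-\theta\|^2-2\log m(\theta)+2\log m(X)\ge t\big\}\le\Pr(\chi_p^2\ge t).$$

**Theorem 3 (Volume Dominance).** *Suppose that Assumption 1 holds and $0<\delta\le0.05$. Let $\bar m(x)$ be the average of $m$ over the sphere of radius $c$ about $x$. Then:*

*(a) $\Pr_\theta\{\theta\in C(X)\}=1-\delta$ for every $\theta$.*

*(b) For every $x$,*

$$\frac{\operatorname{vol}C(x)}{\mathcal V}\le1-\frac p{c^2}\Big(1-\frac{\bar m(x)}{m(x)}\Big)\le1 .\tag{6}$$

*Unless $m$ is constant, the last inequality is strict for every $x$.*

*(c) $C(x)$ lies within distance $(1+\sqrt2)c$ of $x$.*

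Part (a) holds by construction, and the substance is part (b). It is a statement about volume, and we do not claim that the diameter is reduced. The restriction $\delta\le0.05$ enters through numerical estimates in Lemma 10. We have not determined the largest permissible $\delta$.

We now return to (1) and let the distribution vary with $n$, with true values $(\theta_n,\beta_n)$.

**Assumption 4.** For some positive definite $\Sigma$:

(i) $\sqrt n(\hat\theta-\theta_n,\hat\beta-\beta_n)\to_dN(0,\Sigma)$ and $\hat\Sigma\to_p\Sigma$;

(ii) for each $R<\infty$, $\sup_{\|u_n(\theta)\|\le R}\big|W_n(\theta)-\|u_n(\theta)\|^2\big|\to_p0$;

(iii) $\sup_{\theta\in C_n^0}\|u_n(\theta)\|=O_p(1)$.

Assumption 4 concerns only unpenalized EL in the model $E\rho=0$, which is correctly specified for every value of $\beta_n$. For a fixed distribution it is the standard first-order theory of [26, 27]. Adding a constant vector to $g_k$ merely translates $\beta_n$ and $\hat\beta$, so the assumption does not restrict the violations. No separation, sparsity, or rank condition is imposed on set-2.

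**Theorem 5.** *Suppose that $p\ge3$, $0<\delta\le0.05$, and Assumption 4 holds. For any fixed weights and any sequence $\beta_n$:*

*(a) $\Pr(\theta_n\in C_n)\to1-\delta$.*

*(b) $\operatorname{vol}C_n/\operatorname{vol}C_n^0\le1+o_p(1)$.*

*(c) If $\sqrt n\beta_n\to b\in[-\infty,\infty]^k$, then*

$$\operatorname{vol}C_n/\operatorname{vol}C_n^0\to_dQ:=\operatorname{vol}C(X)/\mathcal V .$$

*Here $X\sim N(0,I_p)$ and $\varepsilon\sim N(0,\Xi)$ are independent, and $C$ is the region (5) for $m(\cdot\,;b+\varepsilon,\Sigma)$. If some $S$ has $w_S\mu_S>0$ and $b_S$ finite, then $Q<1$ almost surely. Otherwise $Q=1$.*

Consequently, (a) and (b) hold uniformly over any class of distributions in which every sequence, indexed by increasing sample sizes, has a subsequence satisfying Assumption 4. At a fixed distribution, every term of (3) that contains an invalid moment vanishes in the limit, which is how the method selects. If $W_n$ is replaced by the Wald statistic $\|u_n\|^2$ in (2) and (4), Theorem 3 gives the volume inequality exactly, in every sample with $\hat\Sigma$ positive definite.

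## 4. Selection of the Weights

The weights take the place of the tuning parameter in [2]. They need not satisfy a rate condition, since every fixed choice gives Theorem 5(a) and (b). They determine only where the gain is concentrated.

The choice $w_S=e^{|S|}$ gives each retained moment a reward of 2 on the scale of $2\ell$, as an AIC-type criterion does. If moments come in blocks that are valid or invalid together, the weights may be restricted to unions of blocks. If only $S=\{1,\dots,k\}$ receives weight and $\hat\Sigma$ is equivariant, the region is invariant under nonsingular linear transformations of set-2. Weights that grow with $n$, such as BIC-type weights, are not covered by Theorem 5.

## 5. An Analytic Example

Suppose that set-2 consists of $L$ disjoint blocks $S_1,\dots,S_L$ of $p$ moments each, with $\Gamma_{S_j}=I_p$ and $\Xi_{S_j}=\eta^{-1}I_p$. A valid block then carries $\eta$ times the information of set-1. Give each block the weight $w$, and give all other sets weight zero. We consider the limit $Q$ in Theorem 5(c) as the dimension grows.

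**Theorem 6.** *Fix $\eta>0$ and $0<\delta\le0.05$. Let $p\to\infty$ with $\log L=o(p)$ and $w\ge\{e(1+2\eta)\}^{p/2}$. If $b_{S_j}=0$ for at least one $j$, then, uniformly in the violations of the other blocks,*

$$Q^{2/p}\le\frac{1+\eta}{1+2\eta}+o_p(1).$$

The volume ratio is thus exponentially small in $p$, although the valid block is unknown. An oracle that imposes one valid block has the value $1/(1+\eta)$. Our bound is larger, but the two agree to first order as $\eta\to0$.

## Appendix

**Proofs.** Let $\gamma$ be the standard Gaussian measure and $\sigma_p$ the area of the unit sphere. Let $B(a,t)$ be the open ball with center $a$ and radius $t$, and write $B_t=B(0,t)$. Put

$$\lambda=\frac p{c^2},\qquad\psi(\zeta)=e^{(c^2-\|\zeta\|^2)/2},\qquad f_v(\zeta)=\frac{\|\zeta\|^2-\|v\|^2}{\|\zeta-v\|^p}.$$

The measure $\psi\,d\zeta$ is a multiple of $\gamma$, and

$$\sigma_p^{-1}\int_{\|\zeta\|\ge t}\|\zeta\|^{2-p}\psi(\zeta)\,d\zeta=e^{(c^2-t^2)/2}.\tag{A.1}$$

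Since $f_v(v+y)=\|y\|^{2-p}+2v^Ty\,\|y\|^{-p}$, the function $f_v$ is harmonic away from $v$.

**Lemma 7.** *Let $c>0$. Let $h\ge0$ be continuous and superharmonic on $\mathbb R^p$, and suppose that $h\ge\psi$ on a closed set $E$. Then, for every $v$,*

$$h(v)\ge\sigma_p^{-1}\int_E\max(f_v,0)\,\psi\,d\zeta .$$

*Proof.* Let $\mathsf B$ be Brownian motion started at $v$, and let $T$ be its first entrance time into $E$. The process $h(\mathsf B_t)$ is a nonnegative supermartingale. Hence

$$h(v)\ge E[\psi(\mathsf B_T);T<\infty]=\int_0^\infty s\,e^{(c^2-s^2)/2}\Pr(T<\infty,\ \|\mathsf B_T\|\le s)\,ds .$$

Fix $s>\|v\|$. If the point at which $\mathsf B$ first leaves $B_s$ belongs to $E$, then $T<\infty$ and $\|\mathsf B_T\|\le s$. With respect to surface measure, this exit point has the Poisson density $f_v/(\sigma_ps)$. Integration in polar coordinates gives the result. □

**Lemma 8.** *(i) If $\tau\ge\exp\{\|a\|^2/(2p)\}$, then $\gamma(B(a,\tau t))\ge\gamma(B_t)$ for all $t>0$.*

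*(ii) If $p\ge3$ and $\delta\le0.05$, then $c\ge1+\sqrt p$ and $c^2\ge7.81$.*

*Proof.* (i) Let $F(s,x)$ and $f_{p,s}(x)$ be the distribution function and density of $\chi_p^2$ with noncentrality $s$. The Poisson mixture representation gives $\partial_sF=-f_{p+2,s}$. Together with the central identity $f_{j+2,0}(x)=xf_{j,0}(x)/j$, it also gives $f_{p+2,s}(x)\le xf_{p,s}(x)/p$. Thus $F(s,t^2e^{s/p})$ is nondecreasing in $s$.

(ii) For $p=3,\dots,8$, the 95% quantiles exceed 7.81, 9.48, 11.07, 12.59, 14.06, and 15.50. Each is greater than $(1+\sqrt p)^2$.

For $p\ge9$, let $l$ be the log density of $\chi_p$, and let $r_0=1+\sqrt p$. Then $l'(r_0)=-2$ and $l''(r_0)=-\kappa$, where $\kappa=2\sqrt p/(1+\sqrt p)\ge3/2$. Since $l''$ is increasing, $l(r_0+t)-l(r_0)+2t+\kappa t^2/2$ has the sign of $t$. Comparing the masses on the two sides of $r_0$ gives

$$\Pr(\chi_p>r_0)\ge\Phi(-2/\sqrt\kappa)\ge\Phi(-1.64)>0.05.\qquad\square$$

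In the next two lemmas, $h$ and $E$ are as in Lemma 7, and in addition

$$\gamma(E)=\delta\le0.05,\qquad\mathbb R^p\setminus E\ \text{is convex}.\tag{A.2}$$

Put $z=1.64$. Since $\Phi(z)<0.95$, a separating hyperplane shows that $E\subset\{\|\zeta\|>z\}$. Moreover, Lemma 8(i) gives

$$\gamma(E\cap B(a,\tau t))\ge\gamma(B_t\setminus B_c)\quad\text{if }t\ge c\text{ and }\tau\ge e^{\|a\|^2/(2p)}.\tag{A.3}$$

**Lemma 9.** *Assume (A.2), and let $d=\|v\|$.*

*(i) For every $v$, $h(v)\ge\frac23\lambda3^{-\lambda}e^{-d^2/2}$.*

*(ii) Suppose that $0<d<z$ and $\tau\ge\exp\{pd^2/(2(p-2)^2)\}$. If $\omega=2d/((p-2)\tau c)$ satisfies $(p-1)\omega<1$, then $h(v)\ge\min(N_1,N_2)$, where*

$$N_1=\frac{c^{p-2}(z-d)}{(z+d)^{p-1}},\qquad N_2=\tau^{2-p}\,\frac{1-(p-1)\omega}{(1-\omega)^{p-1}} .$$

*Proof.* (i) Take $\tau=e^{d^2/(2p)}$ and $t^2=c^2+2\log3$. The mean value inequality on $B(v,\tau t)$ and (A.3) give

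$$h(v)\,\frac{\sigma_p\tau^pt^p}{p}\ge\int_{E\cap B(v,\tau t)}\psi\,d\zeta\ge\int_{B_t\setminus B_c}\psi\,d\zeta\ge\tfrac23\sigma_pc^{p-2}.$$

The claim follows from $t^p\le c^p3^\lambda$.

(ii) Let $N=\min(N_1,N_2)$ and $a=pv/(p-2)$. Fix $t\ge c$. We show that

$$f_v\ge Nt^{2-p}\quad\text{on }B(a,\tau t)\setminus\overline{B_z}.\tag{A.4}$$

The pole $v$ lies in $B_z$. By the minimum principle, it suffices to check the inequality on the two spheres.

On $\partial B_z$ we have $f_v\ge(z-d)/(z+d)^{p-1}=N_1c^{2-p}\ge Nt^{2-p}$.

On $\partial B(a,\tau t)$, both $\|\zeta\|^2$ and $\|\zeta-v\|^2$ are affine functions of $v^T\zeta$. Hence $\|\zeta\|^2-d^2-Nt^{2-p}\|\zeta-v\|^p$ is a concave function of $v^T\zeta$, and only the two points $a\pm\tau tv/d$ need to be checked. With $\omega_t=\omega c/t$, the values of $f_v$ there are

$$(\tau t)^{2-p}\,\frac{1\pm(p-1)\omega_t}{(1\pm\omega_t)^{p-1}} .$$

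The minus sign gives the smaller value, because $\operatorname{artanh}((p-1)\omega_t)\ge(p-1)\operatorname{artanh}\omega_t$. The corresponding fraction is decreasing in $\omega_t$, and $\omega_t\le\omega$. Both values are therefore at least $N_2t^{2-p}$. This proves (A.4).

Since $E$ does not meet $\overline{B_z}$, (A.3) and (A.4) imply

$$\gamma\big(E\cap\{f_v\ge Nt^{2-p}\}\big)\ge\gamma(B_t\setminus B_c)\qquad(t\ge c).$$

Integrating over the levels $Nt^{2-p}$ yields

$$\int_E\max(f_v,0)\,d\gamma\ge N\int_{\|\zeta\|\ge c}\|\zeta\|^{2-p}d\gamma.$$

Lemma 7 and (A.1) now give $h(v)\ge N$. □

The next lemma is the Harnack-type bound. For $d\ge-c$, define

$$R(d)=e^{-cd-d^2/2}\Big[1+\frac{(1+d/c)^p-1}{\lambda}\Big].$$

**Lemma 10.** *Under (A.2), $h(v)\ge R(d)$ whenever $d\ge-c$ and $\|v\|=|d|$.*

*Proof.* Lemma 8(ii) gives $\lambda<1$. For $0\le d<c$,

$$\tfrac\lambda2e^{d^2/2}\{R(d)-R(-d)\}=(1-\lambda)\sinh(cd)-\Big(1-\frac{d^2}{c^2}\Big)^{p/2}\sinh\Big(cd-p\operatorname{artanh}\frac dc\Big).$$

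The last hyperbolic sine is at most $\sinh((1-\lambda)cd)\le(1-\lambda)\sinh(cd)$. Thus $R(-d)\le R(d)$. By continuity, it is enough to treat $d>0$.

*Case 1: $p=3$.* Here

$$R(d)=e^{-cd-d^2/2}\{1+cd+d^2+d^3/(3c)\},$$

which decreases in $c$. At $c=2.79$, truncating the power series of $e^{cd+d^2/2}$ after degree five gives

$$e^{cd+d^2/2}-(1+2.73d^2)\Big(1+cd+d^2+\frac{d^3}{3c}\Big)\ge d^2(0.66-2.73d+1.86d^2+3.2d^3).$$

Since $d^3\ge0.8d^2-0.16d$, the last factor is at least $0.66-3.25d+4.42d^2>0$. Therefore

$$R(d)\le\frac1{1+2.73d^2}\le\frac1{3.3d}.\tag{A.5}$$

For $d\le1/2$, apply Lemma 9(ii) with $\tau=e^{3d^2/2}$. Then $2\omega<1$ and $1+1.5d^2\le\tau\le1+1.82d^2$. It follows that $c(\tau c-4d)\ge c^2-8/3\ge5.14$, and so

$$\frac1{N_2}=\tau+\frac{4d^2}{c(\tau c-4d)}\le1+2.6d^2 .$$

Also $1/N_1\le1+2.6d^2$, because on this range

$$2.79(z-d)(1+2.6d^2)-(z+d)^2\ge1.88-6.07d+7.2d^2>0 .$$

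Thus $h(v)\ge1/(1+2.6d^2)\ge R(d)$ for $d\le1/2$.

In particular, $h\ge1/1.65$ on $\partial B_{1/2}$. The harmonic function $1/(3.3\|v\|)$ has this boundary value and vanishes at infinity. The minimum principle gives $h(v)\ge1/(3.3d)$ for $d\ge1/2$, and (A.5) completes this case.

*Preparation for $p\ge4$.* Now $c\ge3$ and $c_1:=c-(p-1)/c\ge2$. Let $U_1,U_2$ be independent standard exponential variables. Since $e^{-ct}(1+t/c)^{p-1}\le e^{-c_1t}$,

$$e^{d^2/2}R(d)=e^{-cd}+\int_0^dce^{-c(d-t)}e^{-ct}(1+t/c)^{p-1}dt\le\Pr\Big(\frac{U_1}c+\frac{U_2}{c_1}>d\Big)\le J(d),\tag{A.6}$$

where $J(d)=\Pr(U_1/3+U_2/2>d)=3e^{-2d}-2e^{-3d}$.

The hazard $H=-J'/J=2-2/(3e^d-2)$ is increasing and concave, with $H(0)=0$. Hence $-d^{-2}\log J(d)$ is decreasing. We shall use

$$J(0.9)<0.362,\qquad J(4/3)<0.18,\qquad H(0.9)>1.6 .$$

*Case 2: $p\ge4$ and $d\le4/3$.* Take $\tau=e^{d^2/(p-2)}$ in Lemma 9(ii), which is permitted because $p\le2(p-2)$. Put $y=(p-1)\omega$ and $s=\sqrt p-1\ge1$. Using $\tau\ge1+d^2/(p-2)$, $c\ge1+\sqrt p$, and $d^2\le s+1$, we obtain

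$$y\le\frac{2sd}{s^2+2s-1+d^2}\le\frac{2d}{2+d^2}\le\frac1{\sqrt2}.$$

The lemma therefore applies, and $N_2\ge e^{-d^2}(1-y)e^y$. We have $(1-y)e^y>0.59$. Also

$$-\log\{(1-y)e^y\}\le\frac{y^2}{2(1-y)}\le\frac{2d^2}{(2+d^2)(2-2d+d^2)}\le\frac34d^2,$$

because the last denominator equals $4-4d+3d^2+(d-d^2)^2\ge8/3$.

For $d\le0.9$, the monotonicity of $-d^{-2}\log J(d)$ gives $J(d)\le e^{-5d^2/4}$. On $[0.9,4/3]$, the function $e^{d^2/2}J(d)$ decreases from a value below $0.55$. In both ranges,

$$N_2\ge e^{-d^2/2}J(d)\ge R(d).$$

Next, $z+d<3\le c$ implies $N_1\ge9(z-d)/(z+d)^3$. For $d\le1/2$, this exceeds 1 and hence exceeds $R(d)$. On $[1/2,4/3]$, consider

$$F(d)=\log\frac{3(z-d)}{(z+d)^3}+2d+\frac{d^2}2 .$$

Its derivative is concave and is positive at $1/2$. Hence $F$ attains its minimum at an endpoint. Since $F(1/2)>0.07$ and $F(4/3)>0.2$, we obtain $N_1\ge3e^{-2d-d^2/2}\ge R(d)$.

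*Case 3: $p\ge4$ and $d\ge4/3$.* We use Lemma 9(i). If $\lambda\ge4/9$, log-concavity and evaluation at $4/9$ and $1$ give $\frac23\lambda3^{-\lambda}>0.18>J(d)$, which suffices by (A.6).

Otherwise write $\lambda=4/(9x^2)$ with $x>1$. Then $\frac23\lambda3^{-\lambda}>0.18x^{-2}$. Also $c\ge3x$ and

$$c_1=c(1-\lambda)+1/c\ge3x-1/x\ge2x.$$

The first inequality in (A.6) therefore gives

$$e^{d^2/2}R(d)\le J(4x/3)\le J(4/3)e^{-2(x-1)}<0.18x^{-2}.\qquad\square$$

*Proof of Theorem 2.* Apply Lemma 7 with $c^2=t$, $h=m(\theta+\cdot)/m(\theta)$, $E=\{h\ge\psi\}$, and $v=0$. The probability to be bounded is $\gamma(E)$, which we may assume positive. Choose $r$ with $\gamma(\|\zeta\|\ge r)=\gamma(E)$. Among sets of this Gaussian measure, $\{\|\zeta\|\ge r\}$ minimizes the $\gamma$-integral of $\|\zeta\|^{2-p}$. By (A.1),

$$1=h(0)\ge e^{(t-r^2)/2}.$$

Thus $r^2\ge t$, as required. □

*Proof of Theorem 3.* (a) The function $x\mapsto\|x-\theta\|^2+2\log m(x)$ is twice the logarithm of an everywhere finite Laplace transform. It is therefore convex and real analytic. It is not constant, since a Gaussian density is not superharmonic. Its level sets thus have Lebesgue measure zero, and its law under $N(\theta,I_p)$ is atomless with an interval as support. This proves (a). It also shows that the quantile $K(\theta)$ is unique, and hence continuous in $\theta$. In particular, $C(x)$ is closed.

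(b) Let $\theta=x+ru\in C(x)$, where $r\ge0$ and $\|u\|=1$. Define

$$h(\zeta)=m(\theta+\zeta)\,e^{(c^2-K(\theta))/2},\qquad E=\{h\ge\psi\}.$$

By the preceding paragraph, (A.2) holds. Lemma 10 gives $h((c-r)u)\ge R(r-c)$. The relation $\theta\in C(x)$ says that $h(-ru)\le e^{(c^2-r^2)/2}$. Dividing, we obtain

$$\frac{m(x+cu)}{m(x)}\ge e^{(r^2-c^2)/2}R(r-c)=1+\frac{(r/c)^p-1}\lambda .$$

Hence $C(x)$ is contained in the star-shaped set

$$\Big\{x+ru:\ (r/c)^p\le1-\lambda+\lambda\,\frac{m(x+cu)}{m(x)}\Big\},$$

whose volume is $\mathcal V\{1-\lambda+\lambda\bar m(x)/m(x)\}$. Superharmonicity gives $\bar m(x)\le m(x)$, which proves (6).

If $\bar m(x)=m(x)$ for one $x$, then $\Delta m=0$ on $B(x,c)$. By analyticity, $\Delta m=0$ everywhere. A positive harmonic function on $\mathbb R^p$ is constant.

(c) The convexity noted in (a) gives $\Delta\log m\ge-p$. Therefore

$$\|\nabla\log m\|^2=\Delta m/m-\Delta\log m\le p .$$

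Theorem 2 gives $K(\theta)\le c^2+2\log m(\theta)$. A point of $C(x)$ at distance $r$ from $x$ thus satisfies $r^2\le c^2+2\sqrt p\,r$. Since $p\le c^2$, this implies $r\le(1+\sqrt2)c$. □

*Proof of Theorem 5.* We first record the properties of (3). If $\mu_S>0$, then

$$\mu_S^2\int_0^\infty e_S(u,s)\,ds\le\mu_S^2\int_0^\infty(1+s\mu_S)^{-3/2}ds=2\mu_S .\tag{A.7}$$

Since $e_S(\cdot,s)*\varphi_t=e_S(\cdot,s+t)$, the function (3) is the convolution of $\varphi$ with a bounded positive function. The heat equation gives

$$\Delta m=-2\sum_Sw_S\mu_S^2\,e_S(\cdot,1).$$

Thus Assumption 1 holds. Moreover, $m$ is nonconstant exactly when some $S$ has $w_S\mu_S>0$ and $b_S$ finite.

The function $m$ is jointly continuous in $u$, $b\in[-\infty,\infty]^k$, and positive definite $\Sigma$. For a term with $\mu_S>0$ this follows from dominated convergence, and for a term with $\mu_S=0$ it follows from (A.7). Since its quantiles are unique, $K$ is jointly continuous as well. Finally,

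$$m(u;b+\Gamma x,\Sig)=m(u+x;b,\Sigma),\tag{A.8}$$

where the covariance argument is $\Sigma$ on both sides, and the same identity holds for $K$.

By compactness and the subsequence criterion, we may assume throughout that $\sqrt n\beta_n\to b$. Assumption 4(i) then gives

$$(u_n(\theta_n),\hat b,\hat\Sigma)\to_d(-X,\ Y+\Gamma X,\ \Sigma),\qquad Y=b+\varepsilon,$$

with $X$ and $Y$ independent. Write $m_Y$, $K_Y$, and $C_Y$ for the objects in (5) determined by $m(\cdot\,;Y,\Sigma)$.

(a) By Assumption 4(ii) and (A.8), the two inequalities defining $\theta_n\in C_n$ become, in the limit,

$$\|X\|\le3c,\qquad\|X\|^2+2\log m_Y(X)\le K_Y(0).$$

In each, equality has probability zero. The second says that $0\in C_Y(X)$, and it implies the first by Theorem 3(c). Given $Y$, it has probability $1-\delta$ by Theorem 3(a). The portmanteau theorem proves (a).

(b) and (c) Define

$$A(b,\Sigma,t)=\operatorname{vol}\{u:\|u\|\le3c,\ \|u\|^2+2\log m(0;b,\Sigma)\le K(u;b,\Sigma)+t\}.$$

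By Assumption 4(ii), there is $r_n=o_p(1)$ such that

$$A(\hat b,\hat\Sigma,-r_n)\le\operatorname{vol}u_n(C_n)\le A(\hat b,\hat\Sigma,r_n).$$

For each fixed $\theta$, the event $\|X-\theta\|^2+2\log m_Y(X)=K_Y(\theta)$ has probability zero. By Fubini's theorem, the set of such $\theta$ is almost surely Lebesgue null. Dominated convergence shows that $A$ is almost surely continuous at $(Y+\Gamma X,\Sigma,0)$. By (A.8) and Theorem 3(c), its value there is $\operatorname{vol}C_Y(X)$.

Hence $\operatorname{vol}u_n(C_n)\to_d\operatorname{vol}C_Y(X)$. Assumption 4(ii) and (iii) give $\operatorname{vol}u_n(C_n^0)\to_p\mathcal V$. Since $u_n$ is affine, it preserves volume ratios, and Theorem 3(b) completes the proof. □

*Proof of Theorem 6.* Blocks with an infinite coordinate of $b$ contribute nothing and may be omitted. Put $s_0=1+1/\eta$ and $y_j=-b_{S_j}-\varepsilon_{S_j}$, and suppose that $b_{S_1}=0$. Multiplying $m$ by a constant does not change (5), so we may take

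$$m(x)=a_0+\sum_j\int_{s_0}^\infty\varphi_s(x-y_j)\,ds,\qquad a_0=\frac{(\eta/2\pi)^{p/2}}{w\eta^2}\le\eta^{-2}\{2\pi e(1+s_0)\}^{-p/2}.$$

Let $G(a)=\int_0^\infty(2\pi s)^{-p/2}e^{-a/(2s)}ds$, which is proportional to $a^{1-p/2}$. Stirling's formula gives $G(pa)=(2\pi ea)^{-p/2}e^{o(p)}$ for fixed $a>0$, and $\mathcal V=(2\pi e)^{p/2}e^{o(p)}$.

Fix $0<\nu<1/4$. For all large $p$, whatever $\theta$ and the $y_j$, the event

$$\big|\|\xi\|^2-p\big|\le\nu p,\qquad|\xi^T(\theta-y_j)|\le\nu\sqrt p\,\|\theta-y_j\|\quad\text{for all }j$$

has probability at least $1-2/(\nu^2p)-2Le^{-\nu^2p/2}>1-\delta$. On this event,

$$\|\theta+\xi-y_j\|^2\ge(1-2\nu)(\|\theta-y_j\|^2+p).$$

Consequently,

$$e^{K(\theta)/2}\le\Big(\frac{e^{1+\nu}}{1-2\nu}\Big)^{p/2}\Big\{a_0+\sum_jG(\|\theta-y_j\|^2+p)\Big\}.$$

The indicator of $\theta\in C(x)$ is at most $e^{K(\theta)/2-\|x-\theta\|^2/2}/m(x)$. Also,

$$\int G(\|\theta-y\|^2+p)\,\varphi(x-\theta)\,d\theta=\int_0^\infty e^{-p/(2s)}\varphi_{s+1}(x-y)\,ds\le G(\|x-y\|^2+p).$$

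It follows that

$$Q\le e^{o(p)}\Big(\frac{e^\nu}{1-2\nu}\Big)^{p/2}\,\frac{a_0+\sum_jG(\|X-y_j\|^2+p)}{m(X)} .\tag{A.9}$$

Now $X-y_j\sim N(b_{S_j},s_0I_p)$, and a noncentral chi-square is stochastically larger than a central one. By exponential tail bounds and $\log L=o(p)$, the inequalities

$$\min_j\|X-y_j\|^2\ge p(s_0-\nu),\qquad\|X-y_1\|^2\le ps_0(1+\nu)$$

hold with probability tending to one, uniformly in the other violations. On this event, the numerator in (A.9) is at most $\{2\pi e(1+s_0-\nu)\}^{-p/2}e^{o(p)}$. Restricting the integral for $j=1$ to $[s_0,s_0+1/p]$ gives $m(X)\ge(2\pi e^{1+\nu}s_0)^{-p/2}e^{-o(p)}$. Hence

$$Q^{2/p}\le\frac{e^{2\nu}}{1-2\nu}\cdot\frac{s_0}{1+s_0-\nu}+o(1).$$

Since $\nu$ is arbitrary and $s_0/(1+s_0)=(1+\eta)/(1+2\eta)$, the theorem follows. □
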